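\documentclass[10pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{property}{Property}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\tr}{Tr}

\title{Asymptotic Tracking from Self-generated Data with Gaussian Process
Posterior Sampling for Smooth Robot Manipulators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

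\begin{abstract}
A learned computed-torque controller is trained on the accelerations that the
robot achieves, but is evaluated at the accelerations that it should achieve.
If it collects its own data, it may therefore never visit the points where its
model matters. We show that drawing the model from a Gaussian Process posterior
removes this obstacle. The plant may be any system with smooth, uniformly
invertible inverse dynamics whose model error lies, on the operating region, in
the reproducing kernel Hilbert space of a smooth kernel. The motion is measured
exactly, the torque with zero-mean noise, and a fallback controller handles
large errors. With a plant-independent choice of the noise variances in the
regression, the error in tracking a smooth bounded reference tends to zero
almost surely. This holds from every initial state and for all positive
definite gains, without initial data or an excitation condition. The fallback
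acts only finitely often, and for revolute manipulators pure damping suffices.
For rigid revolute arms with viscous friction and an exponential kernel, the
accumulated squared error grows at most polylogarithmically. A variant with
finitely many training points tolerates small disturbances and small errors in
the recorded motion. In contrast, the same scheme with the posterior mean can
keep a large tracking error forever.
\end{abstract}

\section{Introduction}

Computed-torque control cancels the dynamics of a manipulator with a model and
leaves only the remainder to the feedback. A better model permits lower gains
and thus a more compliant robot. \citet{beckers2017} learn the difference
between the estimated and the true inverse dynamics with a Gaussian Process
(GP), and argue that the tracking error becomes asymptotically stable as the
number of training points tends to infinity. Their argument assumes that these
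points fill the operating region. In their experiment, the data are recorded by
another controller with forty times the position gain.

This leaves a circularity. Accurate tracking needs data along the desired
motion, and such data come from accurate tracking. The obvious remedy is to let
the controller learn from its own motion, as in online inverse dynamics
learning \citep{nguyen2009}. However, the acceleration is both an input of the
regression and the outcome of the control. The model can become exact at all
achieved accelerations and stay wrong at the desired ones. \citet{jordan1992}
criticize direct inverse modeling as not goal-directed for this reason.
\citet{ratliff2016} describe the same failure for robot dynamics and replace
the regression loss. Goal babbling \citep{rolf2010} counters it in inverse
kinematics with exploratory noise around goal-directed movements.

The available guarantees do not resolve this circularity. \citet{beckers2019}
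bound the tracking error for a given data set, and \citet{jang2026} give a
condition on a noise-free data set under which a kernel inverse model achieves
practical regulation. \citet{tanaskovic2017} update an inverse model online and
use set-membership bounds to obtain finite-gain stability.
\citet{umlauft2020} prove ultimate boundedness for large gains when the input
gain is unknown, and asymptotic tracking when it is known and the data are
noise-free. \citet{lederer2023} obtain arbitrary accuracy from noisy episodes,
also with a known input gain, so that the learned function depends only on the
state. Adaptive laws driven by the tracking error
\citep{slotine1987,sanner1995,boffi2022} avoid the problem by using the
mechanical structure or a known input matrix. Reinforcement learning with
forward models gives sublinear regret, but requires resets and the solution of
a planning problem in each episode \citep{kakade2020,flynn2026}.

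Our starting point is a feature of \citet{beckers2017} which their experiment
drops: the control law contains the random GP posterior, not its mean. We prove
that such randomness breaks the circularity. We draw one sample path per
episode, as in the method of \citet{thompson1933}, instead of modeling the
posterior by Brownian noise. For smooth invertible inverse dynamics, a model
error in the space of a smooth kernel, and either resets or a fallback
controller, we obtain three results.
\begin{itemize}
\item With exact motion measurements and zero-mean torque noise, the tracking
error vanishes almost surely for arbitrarily low gains, with an explicit bound
on its accumulated square (Theorem~\ref{thm:main}). The plant need not be
affine in the input, and the control direction may be unknown. In particular,
one controller without any plant-dependent parameter works for all smooth
revolute manipulators with $n$ joints (Corollary~\ref{cor:robot}).
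\item With small bounded disturbances and recording errors, finitely many
training points suffice. For the exponential kernel, their number is
polylogarithmic and the final tracking error is within a polylogarithmic factor
of the error level (Theorem~\ref{thm:finite}).
\item With the posterior mean in place of the sample, convergence can fail,
even for one joint with known inertia (Theorem~\ref{thm:mean}).
\end{itemize}
To our knowledge, these are the first guarantees of vanishing error for a GP
inverse dynamics model trained only on its own closed-loop data. The key is
Lemma~\ref{lem:transfer}: with a probability that does not decay during
learning, the point that the robot reaches is at least half as uncertain as the
point that it aimed for. As in the analysis of linear bandits by
\citet{abeille2025}, the argument uses smoothness and not optimism.

Section~\ref{sec:background} collects the facts on regression, manipulators and
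Gaussian measures. Section~\ref{sec:control} presents the control law, its
convergence proof and the training with finitely many points.
Section~\ref{sec:example} gives the counterexample for the mean.

\section{Background}\label{sec:background}

\subsection{Gaussian Process Regression}

Let\footnote{\textbf{Notation:} $\|\cdot\|$ is the Euclidean norm and
$\|v\|_P=(v^\top Pv)^{1/2}$. The Lipschitz constant of $w$ on $\cZ$ is
$\Lip(w)$. For $\eps\in(0,1]$ we write $\cL(\eps)=1+\log(1/\eps)$. The letter
$c$ denotes positive constants which may change from line to line. They may
depend on the plant and the fixed design parameters, but not on the episode, the
data or the quantities $\eps,\vartheta,\eta$.}
$\cZ\subset\R^{3n}$ be a closed ball and $k\in\cC^4$ a covariance function on
$\R^{3n}$, scaled so that $k(z,z)\le1$ on $\cZ$. Its reproducing kernel Hilbert
space is $\cH$. The feature map $\phi(z)=k(\cdot,z)$ is twice continuously
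differentiable with values in $\cH$ \citep[Section~4.3]{steinwart2008}, and the
GP has $\cC^1$ sample paths by Kolmogorov's criterion.

We use $n$ independent zero-mean GPs with this kernel. Each training pair
$(z_i,y_i)\in\cZ\times\R^n$ is assigned a noise variance $\lambda_i>0$. The
posterior mean $\mu$ is the minimizer over $\cH^n$ of
\begin{equation}\label{eq:cost}
\theta\mapsto\|\theta\|_\cH^2+\sum_i\|y_i-\theta(z_i)\|^2/\lambda_i ,
\end{equation}
and its components are linear combinations of the $\phi(z_i)$. Each component
has the posterior covariance $\langle\phi(z),Q\phi(z')\rangle_\cH$ and standard
deviation $\sigma(z)$, where
\[
Q=\Big(I+\sum_i\lambda_i^{-1}\phi(z_i)\otimes\phi(z_i)\Big)^{-1}\preceq I,
\qquad \sigma(z)=\|Q^{1/2}\phi(z)\|_\cH .
\]
Thus $\sigma\le1$ on $\cZ$ and $\Lip(\sigma)\le c$. A \emph{posterior sample}
is $\mu+W$, where $W$ is the centered GP with this covariance.

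The unknown function $f\in\cH^n$ is fixed; we do not assume that it is drawn
from the prior. Its distance from the mean, in units of the posterior spread,
is measured by $V=\|Q^{-1/2}(\mu-f)\|_\cH^2$, with $Q$ acting on each
component. Without data, $V=\|f\|_\cH^2$. From $Q\preceq I$ and the
Cauchy--Schwarz inequality,
\begin{equation}\label{eq:bias}
\|\mu-f\|_\cH\le\sqrt V,\qquad \Lip(\mu-f)\le c\sqrt V,\qquad
\|\mu(z)-f(z)\|\le\sqrt V\,\sigma(z).
\end{equation}
The following identity is standard for recursive least squares.

\begin{lemma}[Update]\label{lem:update}
Adding the pair $(z,f(z)+\omega)$ with noise variance $\lambda$ changes $V$ to
\[
V+\frac{\|\omega\|^2}{\lambda}
-\frac{\|\omega+f(z)-\mu(z)\|^2}{\lambda+\sigma(z)^2}.
\]
\end{lemma}

\begin{proof}
The cost \eqref{eq:cost} equals its minimum plus
$\|Q^{-1/2}(\theta-\mu)\|_\cH^2$. Hence $V$ is the cost at $f$ minus the
minimum. The new pair $(z,y)$ raises the cost at $f$ by $\|\omega\|^2/\lambda$.
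It raises the minimum by
$\min_\theta\{\|Q^{-1/2}(\theta-\mu)\|_\cH^2+\|y-\theta(z)\|^2/\lambda\}
=\|y-\mu(z)\|^2/(\lambda+\sigma(z)^2)$.
\end{proof}

Let $D(\eps)$ be the least integer $D\ge1$ such that some subspace of $\cH$ of
dimension at most $D$ is within distance $\eps/2$ of every $\phi(z)$,
$z\in\cZ$. We fix $\alpha,\beta\ge0$ and $c_D$ with
\begin{equation}\label{eq:width}
D(\eps)\le c_D\,\eps^{-\alpha}\cL(\eps)^\beta\qquad(0<\eps\le1).
\end{equation}
Since $\phi$ is Lipschitz, $\alpha=3n$, $\beta=0$ is always possible. Two
kernels are of particular interest.
\begin{itemize}
\item For a Mat\'ern kernel of smoothness $\nu>2$, the space $\cH$ is the
Sobolev space of order $\nu+3n/2$. Every smooth function agrees on $\cZ$ with
an element of $\cH$. Interpolation on a grid gives $\alpha=3n/\nu$, $\beta=0$
\citep[Chapters~10 and~11]{wendland2005}.
\item For the exponential kernel, proportional to $\exp(z^\top z')$, the squared
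norm of $\sum_m c_mz^m$ is proportional to $\sum_m m!\,c_m^2$, with
multi-indices $m$. So $\cH$ contains all polynomials in the coordinates and
their sines and cosines. Truncating the exponential series at degree
$c\cL(\eps)$ gives $\alpha=0$, $\beta=3n$. The same exponents hold for the
squared exponential kernel.
\end{itemize}
The next lemma is a form of the information gain bounds of
\citet{srinivas2010} and \citet{vakili2021}.

\begin{lemma}[Counting]\label{lem:count}
Let points of $\cZ$ be added one by one, in any manner, and let $\eps\in(0,1]$.
The number of points which have noise variance at most $\bar\lambda$, and at
which $\sigma>\eps$ just before they are added, is at most
$c(1+\bar\lambda/\eps^2)D(\eps)\cL(\eps)$ with an absolute constant $c$.
\end{lemma}

\begin{proof}
By increasing $\bar\lambda$, assume $u=\eps^2/\bar\lambda\le1$. Take $m$ such
points, with Gram matrix $K$. Deleting all other data and raising the noise
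variances to $\bar\lambda$ can only increase $\sigma$. Successive Schur
complements therefore give
$\log\det(I+K/\bar\lambda)\ge m\log(1+u)\ge mu\log2$.

Project the features on the subspace that defines $D=D(\eps)$ and on its
orthogonal complement. This splits $K=K_1+K_2$ into positive semidefinite
parts with $\operatorname{rank}K_1\le D$, $\tr K_1\le m$ and
$\tr K_2\le m\eps^2/4$. Hence
\[
\log\det(I+K/\bar\lambda)\le\log\det(I+K_1/\bar\lambda)+\tr K_2/\bar\lambda
\le D\log\Big(1+\frac{m}{D\bar\lambda}\Big)+\frac{mu}4 .
\]
For $y=mu/D$ we get $0.4y\le\log(1+y/\eps^2)\le\log(1+y)+2\log(1/\eps)$, and
thus $y\le c\cL(\eps)$.
\end{proof}

\subsection{Dynamic Model}

Let $q\in\R^n$, $x=(q,\dot q)$ and $z=(x,a)$, where $a$ is an acceleration. The
plant is given by its inverse dynamics
\begin{equation}\label{eq:plant}
F(x,\ddot q)=\tau .
\end{equation}
The controller knows an estimate
$\hat F(z)=\hat H(q)a+\hat C(q,\dot q)\dot q+\hat g(q)$ with arbitrary $\cC^2$
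coefficients, which may all be zero. The GP learns the model error
$f=F-\hat F$. The main example has the following structure, which is used only
in Corollary~\ref{cor:robot}.

\begin{property}[Revolute manipulator]\label{prop:robot}
$F(z)=H(q)a+C(q,\dot q)\dot q+\nabla U(q)+\tau_f(q,\dot q)$, where $H$, $C$,
$U$ and $\tau_f$ are $\cC^\infty$ and $2\pi$-periodic in each $q_i$. The inertia
$H$ is symmetric positive definite, $\dot H-2C$ is skew-symmetric, and the
friction satisfies $\dot q^\top\tau_f\ge0$.
\end{property}

\subsection{Gaussian Measures}

Let $\gamma$ be a centered Gaussian measure on a separable Banach space, and
let $B_1,B_2$ be closed, convex and symmetric about the origin. We use four
known facts. For G1--G3 see \citet{bogachev1998}.
\begin{itemize}
\item[G1] Every ball around the origin has positive measure, and the norm has
all exponential moments (Fernique).
\item[G2] $\gamma(B_1+b)\le\gamma(B_1)$ for every $b$ (Anderson).
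\item[G3] If $b$ has squared Cameron--Martin norm at most $V$ and $\gamma^b$ is
the translate of $\gamma$ by $b$, then
$\int(d\gamma/d\gamma^b)^2d\gamma^b\le\exp(V)$. By the Cauchy--Schwarz
inequality, $\gamma^b(B)\ge\exp(-V)\gamma(B)^2$ for every Borel set $B$.
\item[G4] $\gamma(B_1\cap B_2)\ge\gamma(B_1)\gamma(B_2)$ \citep{royen2014}. The
finite-dimensional inequality extends to this setting because $B_1$ and $B_2$
are countable intersections of symmetric slabs.
\end{itemize}
We apply them on $\cC^1(\cZ;\R^n)$ to the prior $\gamma_0$ and to the law
$\gamma$ of the centered posterior $W$. For the latter, $\mu-f$ has squared
Cameron--Martin norm at most $V$. The prior is the law of $W$ plus an
independent Gaussian element, so G2 gives, for every data set,
\begin{equation}\label{eq:anderson}
\gamma(B_1)\ge\gamma_0(B_1).
\end{equation}
In particular, the exponential moments of $\Lip(W)$ are bounded independently
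of the data.

\section{Posterior Sampling for Computed-Torque Control}\label{sec:control}

The controller works in episodes $j=0,1,\dots$ with starting times $t_j$ and an
arbitrary fixed length $h>0$. It starts without data. Let $e=q-q_d$,
$\xi=(e,\dot e)=x-x_d$ and
\[
A=\begin{bmatrix}0&I\\-K_p&-K_d\end{bmatrix}.
\]
We treat two modes of operation together.

In \emph{repeated trials}, the plant is reset so that $\xi(t_j)=0$. Each trial
may have its own desired trajectory, and the gains are arbitrary matrices. We
set $P=I$ and $\varrho=0$.

In \emph{continuous operation}, there are no resets and the initial state is
arbitrary. The gains are symmetric positive definite, so $A$ is Hurwitz. We let
$P$ solve $A^\top P+PA=-I$. Then $\|\exp(At)\|_P\le1$ for $t\ge0$, and
$\varrho=\|\exp(Ah)\|_P<1$.

In both modes, we fix $R>0$ and stop an episode early if $\|\xi\|_P$ reaches
$2R$. Episodes thus take place in the tube
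$\cT=\{(t,x):\|x-x_d(t)\|_P\le2R\}$.

\subsection{Conditions}

\begin{itemize}
\item[C1] The desired trajectories are $\cC^2$ with $\|q_d\|\le c_q$,
$\|\dot q_d\|\le c_{\dot q}$ and $\|\ddot q_d\|\le c_{\ddot q}$.
\item[C2] $F$ is $\cC^2$. The matrix $\partial F/\partial a$ is invertible, and
its inverse is bounded on $X\times\R^n$ for each compact set $X$ of states.
\item[C3] The kernel is $\cC^4$, and $f$ agrees on $\cZ$ with an element of
$\cH^n$.
\item[C4] In continuous operation, a causal fallback controller reaches
$\|\xi\|_P\le R$ in finite time from every state and starting time. It is called
if $\|\xi\|_P>R$ initially or at the end of an episode. Otherwise the next
episode starts at once.
\end{itemize}
By C2 and Hadamard's theorem, \eqref{eq:plant} can be written as
$\ddot q=G(x,\tau)$. The map $G$ is $\cC^2$ and globally Lipschitz in $\tau$,
uniformly for $x$ in compact sets. No sign of $\partial F/\partial a$ is
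assumed. The ball $\cZ$ is specified below. In Hilbert space norms, $f$ stands
for the element given by C3, and the controller needs no bound on this norm.
Corollary~\ref{cor:robot} verifies C2--C4 for manipulators.

\subsection{Control Law}

In episode $j$, a model $f_j$ is used in the control law
\begin{equation}\label{eq:law}
u_c=\kappa(t,x)+f_j(\zeta(t,x)),\qquad \tau=u_c .
\end{equation}
In repeated trials, we take the law of \citet{beckers2017},
\[
\zeta=(q,\dot q_d,\ddot q_d),\qquad
\kappa=\hat H(q)\ddot q_d+\hat C(q,\dot q)\dot q_d+\hat g(q)-K_d\dot e-K_pe .
\]
In continuous operation, we take the feedback-linearizing form, as used with
GPs by \citet{dalla2021},
\[
\zeta=(q,\dot q,\ddot q_d-K_d\dot e-K_pe),\qquad \kappa=\hat F(\zeta).
\]
Neither law feeds back the acceleration. Let $\cZ$ be the smallest closed ball
centered at the origin which contains the unit neighborhood of $\zeta(\cT)$ for
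all references satisfying C1. It depends only on the gains, $R$ and the bounds
in C1.

The \emph{ideal motion} of episode $j$ is
$x^0(t)=x_d(t)+\exp(A(t-t_j))\xi(t_j)$, and we write $z^0=(x^0,\ddot q^0)$. It
can be computed without knowing the plant. In both modes,
\begin{equation}\label{eq:ideal}
\|x^0-x_d\|_P\le R,\qquad \zeta(t,x^0)=z^0,\qquad \kappa(t,x^0)=\hat F(z^0).
\end{equation}
Hence $x^0$ is the motion produced by $f_j=f$. Let $\mu_j,\sigma_j,Q_j,V_j$
belong to the data stored before episode $j$. Define
\[
S_j=\max_{t_j\le t\le t_j+h}\sigma_j(z^0(t)),
\]
and let $t_j^*$ be the first maximizer. Each episode has three steps.
\begin{itemize}
\item[S1] Draw a fresh posterior sample $f_j=\mu_j+W_j$ and apply
\eqref{eq:law}.
\item[S2] At time $t_j^*$, record the achieved point $z_j=(q,\dot q,\ddot q)$
and the measured torque minus $\hat F(z_j)$, which is $y_j=f(z_j)+\omega_j$.
Set $s_j=\sigma_j(z_j)$. If the episode was stopped before $t_j^*$, or if
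$z_j\notin\cZ$, set $s_j=0$.
\item[S3] If $s_j>0$, store $(z_j,y_j)$ with the noise variance $\lambda(s_j)$,
where
\begin{equation}\label{eq:schedule}
\lambda(s)=\lambda_0\,s^{-\alpha}\cL(s)^{\beta+3}
\end{equation}
and $\lambda_0>0$ is arbitrary.
\end{itemize}
The rule \eqref{eq:schedule} gives less weight to points which are already well
known. Let $E_j$ be the maximum of $\|\xi\|_P$ in episode $j$.

\begin{theorem}\label{thm:main}
Assume C1--C4 and apply S1--S3. Suppose that the state and $z_j$ are measured
exactly. Suppose also that, conditionally on everything preceding the torque
measurement, $\omega_j$ has mean zero and second moment at most
$\bar\omega^2<\infty$. Then, almost surely, only finitely many episodes are
stopped early or followed by the fallback, $E_j\to0$, and
\begin{equation}\label{eq:rate}
\sum_{j<J}E_j^2=O\big(J^{\alpha/(1+\alpha)}\log^{2\beta+7}J\big).
\end{equation}
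In continuous operation, for every initial state, almost surely
\[
\lim_{t\to\infty}\xi(t)=0,\qquad
\int_0^T\|\xi\|^2dt=O\big(T^{\alpha/(1+\alpha)}\log^{2\beta+7}T\big).
\]
The implied constants are random.
\end{theorem}

The proof uses three lemmas. Let $\cF_j$ be the history before the draw of
$f_j$, including $t_j$ and $x(t_j)$. The first two lemmas concern one episode,
conditionally on $\cF_j$. For $w\in\cC^1(\cZ;\R^n)$, put $w^0(t)=w(z^0(t))$ and
define the seminorm
\[
N(w)=\|w^0(t_j^*)\|
+\Big(\frac1h\int_{t_j}^{t_j+h}\|w^0(t)\|^2dt\Big)^{1/2}.
\]
Each component of $W_j(z^0(t))$ is Gaussian with variance at most $S_j^2$.
Jensen's inequality and \eqref{eq:bias} give, for each fixed $p\ge2$,
\begin{equation}\label{eq:N}
\E[N(W_j)\mid\cF_j]\le2\sqrt nS_j,\quad
\E[N(W_j)^p\mid\cF_j]\le cS_j^p,\quad
N(\mu_j-f)\le2\sqrt{V_j}S_j .
\end{equation}
For later use, the first lemma allows a torque disturbance.

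\begin{lemma}[Deviation]\label{lem:deviation}
Let $f_j=f+w$ and $\tau=u_c+d(t)$ with $\|d\|\le\eta$. As long as the episode
runs, $\delta=x-x^0$ satisfies
\[
\|\delta(t)\|\le c\,h\exp(c\,h\Lip(w))\,(N(w)+\eta).
\]
\end{lemma}

\begin{proof}
The closed loop is $\ddot q=\Psi(t,x,v)$ with $v=w(\zeta(t,x))+d$ and
\[
\Psi(t,x,v)=G\big(x,\kappa(t,x)+f(\zeta(t,x))+v\big).
\]
It is Lipschitz in $x$ on $\cT$, so the motion exists and is unique until the
episode ends. By \eqref{eq:ideal}, $\Psi(t,x^0,0)=\ddot q^0$. By C1 and C2, the
first two derivatives of $\Psi$ in $(x,v)$ are bounded on
$\cT\times\{\|v\|\le1\}$, and $\Psi$ is globally Lipschitz in $v$. Therefore,
for $(t,x^0+\delta)\in\cT$ and all $v$,
\begin{align}
\|\Psi(t,x^0+\delta,v)-\ddot q^0\|&\le c(\|\delta\|+\|v\|),\label{eq:first}\\
\|\Psi(t,x^0+\delta,v)-\ddot q^0-J_x(t)\delta-J_v(t)v\|
&\le c(\|\delta\|^2+\|v\|^2),\label{eq:second}
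\end{align}
where $J_x,J_v$ are the bounded Jacobians at $(t,x^0,0)$. For $\|v\|\le1$,
inequality \eqref{eq:second} is Taylor's theorem. For $\|v\|>1$, it follows from
\eqref{eq:first}.

Let $L=\Lip(w)$. Since $\zeta$ is affine in $x$ with a fixed linear part,
\begin{equation}\label{eq:query}
\|w(\zeta(t,x))-w^0(t)\|\le cL\|\delta\| .
\end{equation}
Thus $\|\dot\delta\|\le c(1+L)\|\delta\|+c(\|w^0\|+\eta)$ with $\delta(t_j)=0$.
Gronwall's lemma and $\int\|w^0\|dt\le hN(w)$ finish the proof.
\end{proof}

The deviation is thus governed by the uncertainty $S_j$ along the ideal motion,
while Lemma~\ref{lem:count} controls only the uncertainty $s_j$ at the achieved
points. A typical draw displaces the achieved point by an amount of order $S_j$.
This can be enough to move it to a place where $\sigma_j$ is almost zero, so
Lipschitz continuity does not link the two quantities. However, small model
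errors $w$ and $-w$ cannot both have this effect.

\begin{lemma}[Transfer of uncertainty]\label{lem:transfer}
There is a constant $p_0>0$, independent of $j$, the data and $S_j$, such that
under S1 and S2
\[
\Prob(s_j\ge S_j/2\mid\cF_j)\ge p_0\exp(-V_j).
\]
\end{lemma}

\begin{proof}
For a constant $r\in(0,1]$ chosen below, consider the symmetric set
\[
\cA=\{w:\ h\Lip(w)\le r,\ \ N(w)\le r,\ \ N(w)\le8\sqrt nS_j\}.
\]

\emph{Step 1: opposite model errors.} Fix $w\in\cA$ and write $L=\Lip(w)$,
$N=N(w)$. Let $x^\pm=x^0+\delta^\pm$ be the motions produced by $f\pm w$, and
let $v^\pm=\pm w(\zeta(t,x^\pm))$. Lemma~\ref{lem:deviation} gives
$\|\delta^\pm\|\le chN$. For small $r$, it follows that
$\|\delta^\pm\|_P\le R/2$, so neither episode is stopped. By \eqref{eq:query},
\[
\|v^++v^-\|\le chLN,\qquad \|v^\pm\|\le\|w^0\|+cN .
\]
Let $z^\pm$ be the points achieved at $t_j^*$, and let $z^*=z^0(t_j^*)$. By
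\eqref{eq:first}, $\|z^\pm-z^*\|\le cN$. For small $r$ this is at most $1/2$,
so $z^\pm\in\cZ$.

Add the expansions \eqref{eq:second} for the two motions. The sum
$\bar\delta=\delta^++\delta^-$ satisfies
\[
\|\dot{\bar\delta}\|\le c\|\bar\delta\|+c\big(hLN+N^2+\|w^0(t)\|^2\big),
\qquad\bar\delta(t_j)=0 .
\]
Since $\int\|w^0\|^2dt\le hN^2$, Gronwall's lemma gives
$\|\bar\delta\|\le c(hL+N)N$. Since $\|w^0(t_j^*)\|\le N$, the same bound holds
for $\dot{\bar\delta}(t_j^*)$. Hence $\|z^++z^--2z^*\|\le c(hL+N)N$. Taylor's
theorem for $\phi$ on the convex set $\cZ$ now yields
\[
\|\phi(z^+)+\phi(z^-)-2\phi(z^*)\|_\cH\le c(hL+N)N\le16c\sqrt n\,rS_j .
\]
Fix $r$ so that, in addition, $16c\sqrt n\,r\le1$. This choice does not depend
on the data. Apply the contraction $Q_j^{1/2}$ and the triangle inequality. As
$\sigma_j(z^*)=S_j$, we obtain
\begin{equation}\label{eq:pair}
\sigma_j(z^+)+\sigma_j(z^-)\ge2S_j-S_j=S_j .
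\end{equation}
Let $\cA^+=\{w\in\cA:\sigma_j(z^+)\ge S_j/2\}$. This set is closed, because the
motion depends continuously on $w$. By \eqref{eq:pair},
$\cA=\cA^+\cup(-\cA^+)$.

\emph{Step 2: the measure of $\cA^+$.} Let $\gamma$ be the conditional law of
$W_j$. The set
\[
B_1=\{w:h\Lip(w)\le r,\ \sup\nolimits_\cZ\|w\|\le r/2\}
\]
does not depend on the data. By \eqref{eq:anderson} and G1,
$\gamma(B_1)\ge\gamma_0(B_1)>0$. By \eqref{eq:N} and Markov's inequality,
$B_2=\{w:N(w)\le8\sqrt nS_j\}$ has measure at least $3/4$. Since
$B_1\cap B_2\subset\cA$, the symmetry of $\gamma$ and G4 give
\[
\gamma(\cA^+)\ge\tfrac12\gamma(\cA)\ge\tfrac38\gamma_0(B_1).
\]

\emph{Step 3: the shift.} The actual model error is $f_j-f=(\mu_j-f)+W_j$. By
G3,
\begin{equation}\label{eq:good}
\Prob(f_j-f\in\cA^+\mid\cF_j)\ge\exp(-V_j)\gamma(\cA^+)^2\ge p_0\exp(-V_j),
\qquad p_0=\gamma_0(B_1)^2/8 .
\end{equation}
On this event, $s_j\ge S_j/2$.
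\end{proof}

Combining a small ball with a Cameron--Martin shift is familiar from posterior
contraction theory \citep{vaart2011}. Here, \eqref{eq:pair} allows the radius
of the ball to stay fixed as $S_j\to0$. It remains to keep $V_j$ bounded. This
is the purpose of \eqref{eq:schedule}, which adapts the idea of self-convergent
weighted least squares \citep{guo1996}.

\begin{lemma}[Bounded bias]\label{lem:V}
Let the points be generated in any causal manner and stored by S3, with noise as
in Theorem~\ref{thm:main}. There is a constant $c_1$, depending only on
$\alpha,\beta,\lambda_0$, such that for all $\eps\in(0,1]$ and $\bar V>0$,
\begin{align}
m(\eps):=\#\{j:s_j>\eps\}&\le c_1c_D\,\eps^{-2-2\alpha}\cL(\eps)^{2\beta+4},
\label{eq:m}\\
\Prob\big(\sup\nolimits_jV_j>\bar V\big)
&\le(\|f\|_\cH^2+c_1c_D\bar\omega^2)/\bar V .\label{eq:ville}
\end{align}
\end{lemma}

\begin{proof}
Since $\lambda$ is decreasing, \eqref{eq:m} follows from Lemma~\ref{lem:count}
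with $\bar\lambda=\lambda(\eps)$. Put $a_j=s_j^2/\lambda(s_j)^2$, with $a_j=0$
if $s_j=0$. For $l\ge0$, the indices with $2^{-l-1}<s_j\le2^{-l}$ contribute to
$\sum_ja_j$ at most
\[
m(2^{-l-1})\,4^{-l}\lambda(2^{-l})^{-2}\le c\,c_D(l+1)^{-2},
\]
where $c$ depends only on $\alpha,\beta,\lambda_0$. After enlarging $c_1$, we
therefore have $\sum_ja_j\le c_1c_D$ on every sample path. The noise has mean
zero, so Lemma~\ref{lem:update} bounds the expected increment of $V_j$, given
everything before the measurement, by
\[
\bar\omega^2\Big(\frac1{\lambda(s_j)}-\frac1{\lambda(s_j)+s_j^2}\Big)
\le\bar\omega^2a_j .
\]
Thus $V_j+\bar\omega^2(c_1c_D-\sum_{i<j}a_i)$ is a supermartingale which
dominates $V_j\ge0$. The maximal inequality gives \eqref{eq:ville}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\ell_j$ be the maximum of $\|x-x^0\|_P$ in episode $j$. Fix $\bar V$ and
let $I_j$ be the indicator of $V_j\le\bar V$, which is $\cF_j$-measurable.
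Constants may now depend on $\bar V$ and on an exponent $p\ge2$.

Apply Lemma~\ref{lem:deviation} to $w=(\mu_j-f)+W_j$. If $I_j=1$, the
conditional exponential moments of $\Lip(w)$ are bounded by \eqref{eq:bias} and
\eqref{eq:anderson}. The Cauchy--Schwarz inequality and \eqref{eq:N} then give
the first of the following inequalities, and Lemma~\ref{lem:transfer} gives the
second:
\begin{equation}\label{eq:master}
I_j\,\E[\ell_j^p\mid\cF_j]\le cI_jS_j^p\le c\,\E[s_j^p\mid\cF_j].
\end{equation}
For $p=3+2\alpha$, inequality \eqref{eq:m} shows that
$\sum_js_j^p=\int_0^1p\eps^{p-1}m(\eps)d\eps\le c$. Hence
$\sum_jI_j\ell_j^p<\infty$ almost surely. For $p=2$ and $J\ge2$, we split the
integral at $\eps=J^{-1/(2+2\alpha)}$ and obtain
\[
\E\sum_{j<J}I_j\ell_j^2
\le c\,\E\int_0^12\eps\min\{J,m(\eps)\}d\eps
\le cJ^{\alpha/(1+\alpha)}\log^{2\beta+5}J .
\]
Markov's inequality at $J=2^l$, with the extra factor $l^2$, and the
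Borel--Cantelli lemma give the bound \eqref{eq:rate} for
$\sum_{j<J}I_j\ell_j^2$ almost surely. By \eqref{eq:ville}, almost surely there
is an integer $\bar V$ for which all $I_j$ equal one. So, almost surely,
$\ell_j\to0$ and $\sum_{j<J}\ell_j^2$ obeys the bound \eqref{eq:rate}.

It remains to pass from $\ell_j$ to $E_j$. An episode with
$\ell_j<(1-\varrho)R$ is not stopped and ends with $\|\xi\|_P<R$, so it is not
followed by the fallback. For such an episode,
\begin{equation}\label{eq:recursion}
\|\xi(t_{j+1})\|_P\le\varrho\|\xi(t_j)\|_P+\ell_j,\qquad
E_j\le\|\xi(t_j)\|_P+\ell_j .
\end{equation}
This holds for all but finitely many $j$. Since $\varrho<1$, it implies
$E_j\to0$ and, by Young's convolution inequality, \eqref{eq:rate}. In
continuous operation, the finitely many fallback phases take finite time, and
afterwards $t_{j+1}=t_j+h$. This proves the last statement.
\end{proof}

\begin{remark}
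The accuracy is not obtained through a growing gain hidden in the model.
Indeed, $\Lip(f_j)\le\Lip(f)+c\sqrt{V_j}+\Lip(W_j)$ is bounded in probability,
uniformly in $j$.
\end{remark}

\begin{remark}\label{rem:constant}
The constant $p_0$ can be very small. However, the constants in
Lemma~\ref{lem:deviation} and Step~1, and hence $r$, can be chosen uniformly for
$h\le1$. Suppose in addition that $4h\,\E\Lip(W_0)\le r$ and
$8\sqrt nS_j\le r$. Markov's inequality then gives $\gamma(\cA)\ge1/2$, and
$p_0$ can be replaced by $1/16$.
\end{remark}

For manipulators, the whole controller can be chosen without knowledge of the
plant.

\begin{corollary}\label{cor:robot}
Fix $n$, the bounds in C1, symmetric positive definite gains and
$h,\lambda_0>0$. Use continuous operation with $\hat F=0$, the fallback
$\tau=-K_d\dot q$ and $R=\|P\|^{1/2}(\pi\sqrt n+1+c_{\dot q})$. Let the
measurements be as in Theorem~\ref{thm:main}, and read joint angles modulo
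$2\pi$.
\begin{itemize}
\item[(a)] With a Mat\'ern kernel of smoothness $\nu>2$, this one controller
achieves $\xi(t)\to0$ almost surely for every manipulator with
Property~\ref{prop:robot}, every initial state and every reference satisfying
C1.
\item[(b)] Suppose in addition that $F$ is a polynomial in $\cos q_i$,
$\sin q_i$, $\dot q$ and $a$, as for a rigid arm with viscous friction. With
the exponential kernel, almost surely $\xi(t)\to0$ and
$\int_0^T\|\xi\|^2dt=O(\log^{6n+7}T)$.
\end{itemize}
\end{corollary}

\begin{proof}
C2 holds because $\partial F/\partial a=H(q)$. C3 holds by the description of
the two kernels in Section~\ref{sec:background}. Under the fallback, the energy
$\frac12\dot q^\top H\dot q+U$ has derivative at most $-\dot q^\top K_d\dot q$.
By periodicity, $U$ is bounded and $H$ is uniformly positive definite. Hence
$\dot q$ is bounded and square integrable, and $\ddot q$ is bounded.
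Barbalat's lemma gives $\dot q\to0$. As soon as $\|\dot q\|\le1$, relabel the
angles by multiples of $2\pi$ so that $|e_i|\le\pi$. This leaves the plant
equation unchanged and gives $\|\xi\|_P\le R$. Thus C4 holds, and
Theorem~\ref{thm:main} applies.
\end{proof}

\subsection{Training with Finitely Many Points}

Theorem~\ref{thm:main} uses a growing data set and exact accelerations. We now
remove both requirements at the price of a small residual error. Let the plant
receive $\tau=u_c+d(t)$ with a piecewise continuous disturbance, and let the
recorded point $\tilde z_j$ differ from the achieved point $z_j$, where
\begin{equation}\label{eq:errors}
\|d(t)\|\le\eta,\qquad\|\tilde z_j-z_j\|\le\eta .
\end{equation}
These errors may be biased and may depend on the past and on the current draw.
The feedback in \eqref{eq:law} still uses the exact state. The training output
is $y_j=u_c(t_j^*)-\hat F(\tilde z_j)$, so no torque sensor is needed.
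Similarly to event-triggered learning \citep{umlauft2020}, we fix a threshold
$\vartheta\in(0,1]$ and replace S1--S3 by two rules.
\begin{itemize}
\item[T1] If $S_j\le\vartheta$, use $f_j=\mu_j$ and store nothing.
\item[T2] If $S_j>\vartheta$, call the episode \emph{exploring} and use a fresh
posterior sample. Store $(\tilde z_j,y_j)$ with noise variance $\vartheta^2$ if
$t_j^*$ is reached, $\tilde z_j\in\cZ$ and
$\sigma_j(\tilde z_j)>\vartheta/4$.
\end{itemize}

\begin{theorem}\label{thm:finite}
Assume C1--C4 and \eqref{eq:errors}, apply T1--T2, and put
$M=\vartheta^{-\alpha}\cL(\vartheta)^{\beta+1}$. There are constants
$c_0,c>0$, independent of $\vartheta$ and $\eta$, such that for
$\vartheta\le c_0$ and $\eta\le c_0\vartheta/\sqrt M$ the following holds.
\begin{itemize}
\item[(a)] At most $cM$ training points are ever stored.
\item[(b)] The expected number of exploring episodes is at most $cM$. No other
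episode is stopped early or followed by the fallback.
\item[(c)] Almost surely, $\limsup_{j\to\infty}E_j\le c\vartheta$.
\end{itemize}
\end{theorem}

\begin{proof}
Part (a) is Lemma~\ref{lem:count} with $\eps=\vartheta/4$ and
$\bar\lambda=\vartheta^2$. Assume $c_0\le1$. A stored pair has the output error
\[
y_j-f(\tilde z_j)=F(z_j)-F(\tilde z_j)-d(t_j^*),
\]
whose norm is at most $c\eta$. Lemma~\ref{lem:update} and (a) give
$V_j\le\|f\|_\cH^2+cM\eta^2/\vartheta^2\le\bar V$ for all $j$. Here $\bar V$ is
deterministic and independent of $\vartheta$, $\eta$ and $c_0$.

Consider an exploring episode in which $w=f_j-f$ lies in the set $\cA^+$ from
the proof of Lemma~\ref{lem:transfer}. This set is defined through the
undisturbed motion $x^+$, so by \eqref{eq:good} the event has conditional
probability at least $p_1=p_0\exp(-\bar V)$. On it,
\[
\|x^+-x_d\|_P\le3R/2,\qquad\|z^+-z^*\|\le1/2,\qquad
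\sigma_j(z^+)>\vartheta/2 .
\]
Moreover, $\Lip(w)\le1/h$ and $\|w(z^*)\|\le1$, so $\|w\|\le c$ on $\cZ$. The
closed loop is therefore Lipschitz in $(x,d)$ on $\cT\times\{\|d\|\le1\}$ with
a fixed constant. By Gronwall's lemma, every admissible disturbance changes the
state and the acceleration by at most $c\eta\le cc_0\vartheta$. For small
$c_0$, the episode is thus not stopped, $\tilde z_j\in\cZ$, and
$\sigma_j(\tilde z_j)>\vartheta/2-c\eta\ge\vartheta/4$. So each exploring
episode stores a point with conditional probability at least $p_1$. Summing
over $j$ and using (a) bounds the expected number of exploring episodes by
$cM/p_1$.

In any other episode, $w=\mu_j-f$ has $\Lip(w)\le c$ and $N(w)\le c\vartheta$ by
\eqref{eq:bias} and \eqref{eq:N}. Lemma~\ref{lem:deviation} gives
$\ell_j\le c\vartheta$, which is below $(1-\varrho)R$ for small $c_0$. This
completes (b). Almost surely only finitely many episodes explore, so
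\eqref{eq:recursion} gives (c).
\end{proof}

\begin{remark}
In the setting of Corollary~\ref{cor:robot}(b), choose
$\vartheta=\eta\,\cL(\eta)^{(3n+1)/2}/c_0$ for small $\eta>0$. The final
tracking error is then $O(\eta\,\cL(\eta)^{(3n+1)/2})$, with
$O(\cL(\eta)^{3n+1})$ training points. For $\eta=0$, any small accuracy $\eps$
is reached with $O(\cL(\eps)^{3n+1})$ points.
\end{remark}

\section{Counterexample for the Posterior Mean}\label{sec:example}

\subsection{Setup}

\citet{ratliff2016} explain informally how inverse dynamics learning can stall
under stiction, where the dynamics are not invertible. We show that it also
stalls under the conditions of Theorem~\ref{thm:main} if the mean is used.

Consider a prismatic joint with known unit mass and an unknown load $g>0$,
\[
\ddot q+g=\tau,\qquad\hat F(z)=a,\qquad q_d=0,
\]
in continuous operation. Without learning, the state converges to
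$\bar x=(-g/K_p,0)$. We take $R=2\|\bar x\|_P$, the fallback
$\tau=-K_d\dot q-K_pq$ and a Mat\'ern kernel with $\nu>2$. Then C1--C4 hold, and
the sampled law achieves $\xi\to0$ almost surely for every $g$.

\subsection{Result}

\begin{theorem}\label{thm:mean}
In this setup, fix the gains, the kernel, $h$, $\lambda_0$ and $\bar\omega$,
with measurements as in Theorem~\ref{thm:main}. Replace the sample in S1 by
$f_j=\mu_j$. There are $\theta,g_0>0$ such that, for every $g\ge g_0$ and every
initial state with $\|x(0)-\bar x\|\le\theta g$,
\[
\Prob\Big(|e(t)|\ge\frac g{2K_p}\text{ for all }t\ge0\Big)\ge1-\frac1g .
\]
This remains true if any causal, piecewise continuous excitation $d(t)$ with
$|d|\le\theta g$ is added to the torque.
\end{theorem}

\begin{proof}
In this proof, constants do not depend on $g\ge1$. Let $\bar z=(\bar x,0)$ and
$v=\mu_j(\zeta)+d$. The closed loop and the last entry $a_r$ of $\zeta$ are
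\[
\dot x=A(x-\bar x)+(0,v),\qquad a_r=g-K_d\dot q-K_p(q+g/K_p).
\]
Since $A$ is Hurwitz, we can fix $\theta$, depending only on the gains, with the
following property. As long as $|v|\le2\theta g$ has held,
\begin{equation}\label{eq:trap}
\|(x,\ddot q)-\bar z\|\le g/8,\qquad a_r\ge3g/4,\qquad
|e|\ge g/(2K_p),\qquad\|x\|_P<R .
\end{equation}

The ball $\cZ\subset\R^3$ has radius at most $cg$. Multiplying the constant
$f=g$ by a smooth cutoff at this scale gives an extension with
$\|f\|_\cH^2\le cg^5$. Covering $\cZ$ by unit balls shows that \eqref{eq:width}
holds with $c_D\le cg^3$. By \eqref{eq:ville}, we have $\sup_jV_j\le cg^6$ with
probability at least $1-1/g$. We work on this event, where
$\|\mu_j\|_\cH\le cg^3$ for all $j$ by \eqref{eq:bias}.

Suppose that all stored points are within $g/8$ of $\bar z$ and that
$a_r\ge g/2$. Let $\chi$ be a fixed smooth cutoff, rescaled to equal one within
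distance $g/8$ of $\bar z$ and zero beyond distance $g/4$. Put
$\psi=\chi\,k(\cdot,\zeta)$. The support of $\chi$ is at least $g/4$ away from
$\zeta$. Away from the diagonal, the Mat\'ern kernel and all its derivatives
decay exponentially. Since $\cH$ is a Sobolev space,
$\|\psi\|_\cH\le c\exp(-g/c)$. The functions $\psi$ and $k(\cdot,\zeta)$ agree
at the stored points, and $\mu_j$ is a linear combination of their features.
Hence
\[
|\mu_j(\zeta)|=|\langle\mu_j,\psi\rangle_\cH|\le cg^3\exp(-g/c)\le\theta g
\]
for large $g$, and thus $|v|\le2\theta g$.

The function $a_r(t)$ is continuous and starts at or above $3g/4$. By induction
over the episodes, \eqref{eq:trap} keeps all stored points within $g/8$ of
$\bar z$, prevents $a_r$ from falling to $g/2$, and excludes the fallback.
Therefore \eqref{eq:trap} holds for all time.
\end{proof}

\subsection{Discussion}

In the example, the controller keeps asking for an acceleration near $g$ and
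keeps collecting data at accelerations near zero. It gathers infinitely many
points with a well-specified kernel, yet at least half of the original error
remains. The assumption of space-filling data in \citet{beckers2017} therefore
cannot simply be dropped for computed-torque control with the mean. A posterior
sample behaves differently because its spread depends on the uncertainty at the
queried point, which data at distant points do not remove.

The results have limits. The constants contain $\exp(\bar V)$ and, outside the
regime of Remark~\ref{rem:constant}, a small-ball probability. The initial phase
can thus be very long, especially if the prior amplitude is much smaller than
the model error. We do not claim that the exponents in \eqref{eq:rate} are
optimal. The hyperparameters are fixed, the torque is not saturated, and C2
excludes stiction and underactuation. The analysis is theoretical, and no
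experiments are reported.

\section{Conclusions}

A computed-torque controller can generate its own training data if it uses a
sample of the GP posterior. For smooth invertible dynamics with a model error
in the space of the kernel, exact motion measurements and zero-mean torque
noise, the tracking error vanishes almost surely at arbitrarily low gains. The
scheme needs either resets or a fallback, which acts only finitely often and
reduces to damping for revolute manipulators. With small bounded disturbances
and recording errors, finitely many training points give a correspondingly
small tracking error. The posterior mean does not share the convergence
guarantee, because it can remain where its data say almost nothing about the
desired motion.

\end{document}
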